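# Eigenvectors under a Gaussian perturbation: Porter–Thomas statistics when the potential depends on the perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvectors of $H_0+V$, where $V$ is an $N\times N$ GOE or GUE matrix with off-diagonal variance one and $H_0$ may be chosen after $V$ is known. Let $H_0$ range over all diagonal matrices whose diagonal entries have mean modulus at most $R$, and put $g=N^2/R^2$. If $g\gg\log N$, then with high probability, for all these $H_0$ at once, all but $o(N)$ eigenvectors have Porter–Thomas empirical statistics with a Lorentzian profile. If $1\ll g\ll\log N$ and $N$ is even, this fails for a suitable arrangement of equally spaced levels. For $g$ of order $N$, the number of exceptional bulk eigenvectors is bounded at any fixed accuracy. For $g$ a power of $N$, we also obtain the eigenvector moments uniformly in $H_0$, on sites whose levels are densely spaced. The main step, valid for any fixed $H_0$, shows that when the spreading width is large, every approximate eigenvector of much smaller energy width looks Gaussian to a given Lipschitz observable.

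## Introduction

A recurring task in quantum theory is to describe the eigenstates of
$$H=H_0+V \tag{1}$$
when $V$ mixes so many levels of $H_0$ that an expansion in $V$ is useless. Random matrices are the standard model for such a perturbation.

Here $V$ is an $N\times N$ matrix from the Gaussian orthogonal or unitary ensemble (GOE, GUE), with $\mathbb E|V_{ij}|^2=1$ for $i\ne j$. For the GUE and $H_0=\mathrm{diag}(d_n)$, Truong and Ossipov [1] found by supersymmetry that the components of an eigenvector of energy $E$ have the moments of Gaussian variables with variances
$$p_n=\frac1{(E-t-d_n)^2+s^2}. \tag{2}$$
The shift $t$ and the spreading width $s$ solve a saddle-point equation. (Their energies are ours divided by $\sqrt N$.) We call this the Porter–Thomas law. If the $d_n$ are spread over a range $R\ge\sqrt N$, an eigenvector occupies about $g=N^2/R^2$ sites. The choice $R=N^{\gamma/2}$ with $1<\gamma<2$ gives the non-ergodic phase of the Rosenzweig–Porter model [2].

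Much of this picture is now rigorous. Non-ergodic delocalisation was proved in [3], and Gaussian limits for finitely many components, under regularity assumptions on $H_0$, in [4–6]. Cipolloni, Erdős and Henheik [7] proved local laws, delocalisation bounds and thermalisation for essentially arbitrary deterministic $H_0$ and Wigner $V$. Fyodorov, Shcherbina and Shcherbina [8] determined the moments and extreme components for the GUE with independent $d_n$.

In all these works $H_0$ is fixed before $V$ is drawn. Yet the potential often depends on the hopping. It does so in a self-consistent Hartree description of interacting particles, in a graph Laplacian, and in the Hessian of a spin-glass energy at a minimum. The eigenvectors are described in [1] as robust against an arbitrary $H_0$, and we ask whether this is literally true. *Does one typical $V$ produce the law (2) for all potentials simultaneously?* Some exceptions are unavoidable: for real $V$, any real $\psi$ without zero entries becomes a null vector on taking $d_n=-(V\psi)_n/\psi_n$.

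Two earlier results are closest to this question. Jekel, Sandhu and Shi [9] proved asymptotic freeness uniformly over diagonal matrices in the mean-field scaling. That controls traces rather than the components of individual eigenvectors. Backhausz and Szegedy [10] proved that all almost eigenvectors of a random regular graph have Gaussian empirical statistics. We take from them the idea of studying almost eigenvectors through a first-moment bound.

We first keep $H_0$ fixed and arbitrary. Theorem 1 shows that, where $s$ is large, a Lipschitz observable takes nearly its Gaussian value on every approximate eigenvector of width much less than $s$. We then let $H_0$ depend on $V$. Theorem 2 bounds the number of exceptional eigenvectors by the metric entropy of the family of allowed $H_0$. Finally we turn to the Rosenzweig–Porter model. Theorem 3 shows that the uniform law has a threshold at $g$ of order $\log N$, whereas $g\to\infty$ suffices for an independent potential. Theorem 4 gives the moments uniformly in $H_0$, for $s$ at least a power of $N$ and on sites with densely spaced levels.

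## The model with non-random $H_0$

Let $\mathbb F=\mathbb R$ and $\beta=1$ for the GOE, and $\mathbb F=\mathbb C$ and $\beta=2$ for the GUE. Hamiltonians are self-adjoint matrices over $\mathbb F$, and $V$ has density proportional to $\exp(-\beta\operatorname{Tr}V^2/4)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $C$ for absolute constants. The vector $\zeta\in\mathbb F^N$ is standard Gaussian, with $\mathbb E|\zeta_n|^2=1$.

We use the Gaussian isoperimetric and Poincaré inequalities [11]:
$$\mathbb P(\operatorname{dist}_2(V,A)\ge x)\le e^{-x^2/4}\ \text{ if }\mathbb P(V\in A)\ge\tfrac12,\qquad \operatorname{Var}f(V)\le2\,\mathbb E\|\nabla f\|_2^2. \tag{3}$$
Likewise, a 1-Lipschitz $f$ satisfies $\mathbb P(f(\zeta)-\mathbb Ef(\zeta)>x)\le e^{-x^2/2}$ and $\operatorname{Var}f(\zeta)\le1$.

For any $H_0$, put $m(w)=\operatorname{Tr}(H_0-w)^{-1}$. The saddle-point equation is
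$$\omega-m(\omega)=z. \tag{4}$$
By [12], it defines a conformal bijection $z\mapsto\omega(z)$ from the upper half-plane onto $\{w:\operatorname{Im}w>0,\ \|(H_0-w)^{-1}\|_2<1\}$, which extends continuously to the real axis. For real $E$ we write $\omega(E)=E-t+is$, as in (2). Set
$$M(z)=(H_0-\omega(z))^{-1},\qquad S(z)=|M(z)|,\qquad \xi=S(E)\zeta .$$
Always $\|M\|_2\le1$. For diagonal $H_0$, the components of $\xi$ are independent with variances $p_n$.

For $\operatorname{Im}z>0$, Eq. (4) gives $\omega'=(1-\operatorname{Tr}M^2)^{-1}$ and
$$\|M\|_2^2=1-\frac{\operatorname{Im}z}{\operatorname{Im}\omega},\qquad \|M\|\le\frac1{\operatorname{Im}\omega},\qquad \operatorname{Re}\omega'\ge\frac12,\qquad |\omega'|\le\frac{\operatorname{Im}\omega}{\operatorname{Im}z}. \tag{5}$$

The next estimate takes the place of regularity assumptions on $H_0$.

**Lemma 1.** *For two pairs $(H_0,z)$ and $(\tilde H_0,\tilde z)$ with $\operatorname{Im}\omega+\operatorname{Im}\tilde\omega>0$,*
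$$\tfrac12\|S-\tilde S\|_2^2\le|1-\operatorname{Tr}M\tilde M^*|\le\frac{|z-\bar{\tilde z}|+\|H_0-\tilde H_0\|}{\operatorname{Im}\omega+\operatorname{Im}\tilde\omega}.$$

*Proof.* Take the trace of the resolvent identity for $M-\tilde M^*$ and use (4). This gives
$$(\omega-\bar{\tilde\omega})(1-\operatorname{Tr}M\tilde M^*)=z-\bar{\tilde z}+\operatorname{Tr}M(\tilde H_0-H_0)\tilde M^*,$$
and hence the second inequality. Expanding in the eigenbases of the two normal matrices shows that $\|S-\tilde S\|_2\le\|M-\tilde M\|_2$. Finally, $\|M-\tilde M\|_2^2\le2-2\operatorname{Re}\operatorname{Tr}M\tilde M^*$. ∎

From now on $\delta_0$ is a sufficiently small absolute constant, and
$$0<\delta\le\delta_0,\qquad \kappa\ge1/\delta,\qquad \Gamma=\kappa/\delta. \tag{6}$$
We call the pair $(H_0,E)$ *extended* if $\operatorname{Im}\omega(E+i\kappa)\ge\Gamma$. Since $\operatorname{Re}\omega'>0$, this holds whenever $s(E)\ge\Gamma$. If $(H_0,E)$ is extended and $|E-\tilde E|+\|H_0-\tilde H_0\|\le\kappa$, Lemma 1 gives
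$$\|S(E)-S(E+i\kappa)\|_2\le\sqrt{2\delta},\qquad \|S(E)-\tilde S(\tilde E)\|_2\le4\sqrt\delta. \tag{7}$$

**Theorem 1.** *Assume (6). Let $(H_0,E)$ be a deterministic extended pair and let $F:\mathbb F^N\to\mathbb R$ be 1-Lipschitz. With probability at least $1-e^{-\kappa^2/4}$, every unit vector $\psi$ with $\|(H-E)\psi\|\le\kappa$ satisfies*
$$|F(\psi)-\mathbb EF(\xi)|\le20\,\delta^{1/6}.$$

To prove this, put $z=E+i\kappa$ and $\eta=\operatorname{Im}\omega(z)$. For given $H$, consider the Gaussian probability measure
$$\mu_H(d\psi)=(\beta/2\pi)^{\beta N/2}\,|\det(H-z)|^\beta\,e^{-\beta\|(H-z)\psi\|^2/2}\,d\psi$$
on $\mathbb F^N$. We will show that it gives very little mass to atypical vectors, less than a single atypical approximate eigenvector would force. Both of its $H$-dependent factors are governed by the action
$$\mathcal A(w)=\log|\det(H_0-w)|+\tfrac12\operatorname{Re}(w-z)^2 .$$
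For the determinant we use the method of characteristics [3,13].

**Lemma 2.** *For any $H_0$, $E$ and $\kappa\ge1$, with probability at least $1-C\eta/\kappa^3$,*
$$\|(H-z)^{-1}\|_2^2\le\eta/\kappa,\qquad \log|\det(H-z)|\le\mathcal A(\omega(z))+2\kappa\eta. \tag{8}$$

*Proof.* Let $V_t$ be the matrix Brownian motion with $V_0=0$ and $V_1=V$. Write $\omega=\omega(z)$ and $m=m(\omega)=\omega-z$, and set
$$z_t=\omega-tm,\quad \kappa_t=\operatorname{Im}z_t=\eta-t(\eta-\kappa),\quad G=(H_0+V_t-z_t)^{-1},\quad X=\operatorname{Tr}G-m.$$
Then $X_0=0$ and $z_1=z$. Itô's formula gives
$$dX=-\operatorname{Tr}(G^2dV)+\big[X\operatorname{Tr}G^2+(\tfrac2\beta-1)\operatorname{Tr}G^3\big]dt,$$
$$d\log\det(H_0+V_t-z_t)=\operatorname{Tr}(G\,dV)+\tfrac12\big[m^2-X^2-(\tfrac2\beta-1)\operatorname{Tr}G^2\big]dt .$$

Stop when $|X|$ reaches $\kappa$. Until then $\|G\|_2^2=\operatorname{Im}\operatorname{Tr}G/\kappa_t\le\eta/\kappa_t$ and $\|G\|\le1/\kappa_t$. The drift of $\kappa_t^2|X|^2$ is therefore at most
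$$2\kappa\kappa_t|X|^2+2\eta|X|+2\eta/\kappa_t\le2\kappa_t^2|X|^2+4\eta\kappa .$$
By the Gronwall and Markov inequalities, the process is stopped by time 1 with probability at most $C\eta/\kappa^3$.

If it is not stopped, the first bound in (8) holds, and the terms $X^2$ and $\operatorname{Tr}G^2$ contribute at most $\kappa\eta$ to the logarithm. The stopped martingale $\int\operatorname{Tr}(G\,dV)$ has second moment at most $2\eta/\kappa$. Its modulus thus exceeds $\kappa\eta$ with probability at most $2\eta/\kappa^3$. ∎

The other factor of $\mu_H$ can be averaged exactly. This is the bosonic half of a supersymmetric calculation, with the usual linearisation of the quartic term (compare [1,8]). Let $\Phi(\psi)=\psi/\sqrt{1+\|\psi\|^2}$.

**Lemma 3.** *Suppose $\kappa\ge1$ and $\kappa/\eta=\delta$. For $T\ge1$ and a Borel set $\mathcal B\subset\{\|\psi\|\le2T\}$,*
$$\mathbb E\,\frac{\mu_H(\mathcal B)}{|\det(H-z)|^\beta}\le\frac{CT^3}{\delta}\,e^{-\beta\mathcal A(\omega(z))}\int_{\mathbb R}(2+|v|)\,e^{-v^2/4}\;\mathbb P\big(S(z+v)\zeta\in\Phi(\mathcal B)\big)\,dv .$$

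*Proof.* Put $A=H_0-E$, $\varphi=\Phi(\psi)$ and $x=\|\varphi\|^2<1$. The vector $V\psi/\|\psi\|$ has a real Gaussian component of variance $2/\beta$ along $\psi$, and an independent standard Gaussian component in $\psi^\perp$. Integrating over both gives
$$\mathbb E\,e^{-\frac\beta2\|(H-z)\psi\|^2}=(1-x)^{\frac{\beta(N-1)}2}\sqrt{\frac{1-x}{1+x}}\;\exp\Big\{-\frac\beta2\Big[\|A\varphi\|^2-\frac{\langle\varphi,A\varphi\rangle^2}{1+x}+\frac{\kappa^2x}{1-x}\Big]\Big\}.$$
We also have $d\psi=(1-x)^{-\beta N/2-1}d\varphi$ and
$$\frac{1}{\sqrt{1+x}}\,e^{-\frac\beta2\left[\|A\varphi\|^2-\frac{\langle\varphi,A\varphi\rangle^2}{1+x}\right]}=\sqrt{\frac\beta{2\pi}}\int_{\mathbb R}e^{-\frac\beta2\left[\|(H_0-u)\varphi\|^2+(u-E)^2\right]}du .$$
The remaining power $(1-x)^{-(\beta+1)/2}$ is at most $CT^3$.

For every $b>0$ we have $\kappa^2x/(1-x)\ge b^2x-(b-\kappa)^2$. Hence, for any choice of $w=u+ib(u)$, the left side of the lemma is at most
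$$CT^3\int_{\mathbb R}e^{-\beta\mathcal A(w)}\;\mathbb P\big(|H_0-w|^{-1}\zeta\in\Phi(\mathcal B)\big)\,du .$$

Choose the curve $w=\omega(z+v)$, $v\in\mathbb R$. It is a graph over the whole $u$ axis because $\operatorname{Re}\omega'\ge\frac12$. Along it, (4) gives $d\mathcal A/dv=v\operatorname{Re}\omega'$, so that
$$\mathcal A(w)\ge\mathcal A(\omega(z))+v^2/4.$$
Lemma 1 gives $\delta/2\le1-\|M(z)\|_2\le(|v|+2\kappa)/\operatorname{Im}w$. By (5), therefore, $du/dv\le\operatorname{Im}w/\kappa\le2(2+|v|)/\delta$. ∎

*Proof of Theorem 1.* The ratio $\kappa/\operatorname{Im}\omega(E+i\kappa)$ is at most $\delta$ at the given $\kappa$ and tends to 1 as $\kappa\to\infty$. Increasing $\kappa$ only strengthens the conclusion, so we may assume $\kappa/\eta=\delta$. Then $\eta\ge\delta^{-2}$, and the event $\mathcal G$ on which (8) holds has probability at least $1-C\delta$. Put
$$\varepsilon=\delta^{1/6},\quad \theta=8\varepsilon^2,\quad T=\varepsilon^{-4},\quad \bar F=\mathbb EF(\xi),$$
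$$\mathcal B=\{\psi:\ \|\psi\|\le2T,\ |F(\Phi(\psi))-\bar F|>17\varepsilon\}.$$

*The set $\mathcal B$ has small mass.* Let $|v|\le\theta\eta$, $\varphi=S(z+v)\zeta$ and $\chi=S(z)\zeta$. In an eigenbasis of $H_0$ we have $\langle\varphi,\chi\rangle=\sum a_n|\zeta_n|^2$ with $a_n>0$. By Lemma 1 and (5),
$$\sum a_n\ge|\operatorname{Tr}M(z)M(z+v)^*|\ge1-3\theta,\qquad \sum a_n^2\le\eta^{-2}.$$
Use $\mathbb Ee^{-y(|\zeta_n|^2-1)}\le e^{y^2}$ for $y\ge0$, and Gaussian concentration with $\|S(z)\|\le1/\eta$. Outside an event of probability $4e^{-\theta^2\eta^2/4}$, we get
$$\langle\varphi,\chi\rangle\ge1-4\theta,\qquad \|\chi\|\le1+\theta,\qquad |F(\chi)-\mathbb EF(\chi)|\le\theta .$$
If in addition $\|\varphi\|\le1$, then $\|\varphi-\chi\|^2\le11\theta$, and by (7)
$$|F(\varphi)-\bar F|\le\sqrt{11\theta}+\theta+\sqrt{2\delta}\le17\varepsilon.$$
Since $\Phi(\mathcal B)$ lies in the unit ball, it follows that $\mathbb P(\varphi\in\Phi(\mathcal B))\le4e^{-\theta^2\eta^2/4}$.

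For $|v|>\theta\eta$ we bound this probability by one. The integral in Lemma 3 is then at most $Ce^{-\theta^2\eta^2/8}=Ce^{-8\varepsilon^4\eta^2}$. As $2\beta\kappa\eta\le2\varepsilon^4\eta^2$, we obtain
$$\mathbb E[\mu_H(\mathcal B)1_{\mathcal G}]\le C\delta^{-3}e^{-6\varepsilon^4\eta^2}.$$
Now $\varepsilon^4\eta^2\ge\delta^{-3}$. So with probability at least $\frac12$, both (8) and
$$\mu_H(\mathcal B)<\tfrac12e^{-5\varepsilon^4\eta^2} \tag{9}$$
hold.

*One atypical vector would contradict (9).* Assume (8) and (9). Suppose a unit vector $\psi_0$ has $\|(H-E)\psi_0\|\le2\kappa$ and $|F(\psi_0)-\bar F|>20\varepsilon$. By (8) and Markov's inequality, the centred ball $U$ of radius $\sqrt{2/\delta}=\sqrt2\,\varepsilon T$ has $\mu_H(U)\ge\frac12$.

Every $\psi\in T\psi_0+U$ satisfies $\|\psi\|\le2T$ and $\|\Phi(\psi)-\psi_0\|\le3\varepsilon$, so $T\psi_0+U\subset\mathcal B$. The symmetry of $U$ and Jensen's inequality give
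$$\mu_H(T\psi_0+U)\ge e^{-\beta T^2\|(H-z)\psi_0\|^2/2}\mu_H(U)\ge\tfrac12e^{-5T^2\kappa^2}=\tfrac12e^{-5\varepsilon^4\eta^2}.$$
This contradicts (9).

The conclusion therefore holds, with $2\kappa$ in place of $\kappa$, on a set of probability at least $\frac12$. By (3), with probability at least $1-e^{-\kappa^2/4}$ that set contains a $V'$ with $\|V-V'\|_2<\kappa$. Then $\|(H-E)\psi\|\le\kappa$ implies $\|(H_0+V'-E)\psi\|\le2\kappa$, which finishes the proof. ∎

As a check, take $H_0=0$ and $|E|<2\sqrt N$. Then $\omega(E)=E/2+i\sqrt{N-E^2/4}$ and $p_n=1/N$. The spectral subspaces are uniformly distributed, and Theorem 1 becomes a form of the Dvoretzky–Milman theorem. The requirement that $\delta$ be small cannot be removed, since a basis vector $e_1$ has $\|Ve_1\|\approx\sqrt N=s(0)$.

## The model with $V$-dependent $H_0$

We now let $H_0$ range over a family $\mathcal H$ that is a union of $\mathcal N$ cells, each of operator-norm diameter at most $\kappa/4$. We also allow an arbitrary further perturbation $\Delta$.

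The observable may depend on $H_0$ and on the energy. Let $\mathcal E$ be a set of extended pairs $(H_0,E)$ with $H_0\in\mathcal H$. To each pair attach a 1-Lipschitz function $F_{H_0,E}$, such that within $\mathcal E$
$$|F_{H_0,E}(\psi)-F_{\tilde H_0,\tilde E}(\psi)|\le12\sqrt\delta\,(1+\|\psi\|)\quad\text{if }\ |E-\tilde E|+\|H_0-\tilde H_0\|\le\kappa. \tag{10}$$
The family and the observables are deterministic.

**Theorem 2.** *Assume (6) and (10), and let $r>0$ and $L\ge\kappa$. With probability at least $1-e^{-r}$, the following holds for every $H_0\in\mathcal H$, every self-adjoint $\Delta$, and every orthonormal eigenbasis $(\lambda_k,\psi_k)$ of $H_0+V+\Delta$. Put*
$$n_*=C\Big[\frac{\log\mathcal N+r+\|\Delta\|_2^2}{\kappa^2}+Ne^{-\kappa^2/8}\Big].$$

*(a) All but at most $n_*$ of the indices $k$ with $(H_0,\lambda_k)\in\mathcal E$ satisfy*
$$\big|F_{H_0,\lambda_k}(\psi_k)-\mathbb E_\zeta F_{H_0,\lambda_k}(S(\lambda_k)\zeta)\big|\le C\delta^{1/6}. \tag{11}$$

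*(b) At most $n_*+C\Gamma L$ indices $k$ have $|\lambda_k|\le L$ and $(H_0,\lambda_k)$ not extended.*

*Proof.* Let the box $(\alpha,j)$ be the product of the cell $\alpha$ and the interval $[j\kappa/4,(j+1)\kappa/4)$, $j\in\mathbb Z$. Fix a matrix $H^\alpha$ in each cell and put
$$Y_{\alpha j}(V)=\operatorname{Tr}f(H^\alpha+V-j\kappa/4),\qquad f(x)=\frac{\kappa^2}{x^2+\kappa^2}.$$
Then $\sum_jY_{\alpha j}\le14N$. Since $|f'|\le f/\kappa$, (3) gives $\operatorname{Var}Y_{\alpha j}\le2\kappa^{-2}\mathbb EY_{\alpha j}^2$. As $\kappa$ is large,
$$\mathbb EY_{\alpha j}^2\le2(\mathbb EY_{\alpha j})^2,\qquad \mathbb P\big(Y_{\alpha j}\ge\tfrac12\mathbb EY_{\alpha j}\big)\ge\tfrac34. \tag{12}$$

In every box that meets $\mathcal E$, choose a representative pair from $\mathcal E$. Let $B_{\alpha j}$ be the set of $V$ for which the conclusion of Theorem 1 fails for this pair and its observable. For other boxes let $B_{\alpha j}$ be empty. By Cauchy–Schwarz and (12),
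$$Z_\alpha=\sum_j1_{B_{\alpha j}}Y_{\alpha j}\qquad\text{satisfies}\qquad \mathbb EZ_\alpha\le20Ne^{-\kappa^2/8}.$$

Next suppose a box contains a pair $(H',E')$ that is not extended. Lemma 2 gives $\operatorname{Tr}f(H'+V-E')\le\kappa\Gamma$ with probability at least $1-C\delta$. On that event, Weyl's inequality and $|f'|\le f/\kappa$ give $Y_{\alpha j}\le2\kappa\Gamma$. By (12), $\mathbb EY_{\alpha j}\le4\kappa\Gamma$. Let $Z'_\alpha$ be the sum of $Y_{\alpha j}$ over such boxes whose interval meets $[-L,L]$. Then $\mathbb EZ_\alpha'\le40\Gamma L$.

The set $A_\alpha=\{Z_\alpha\le80Ne^{-\kappa^2/8},\ Z'_\alpha\le160\Gamma L\}$ has probability at least $\frac12$. By (3) and a union bound, with probability at least $1-e^{-r}$ there is for every $\alpha$ a matrix $V_\alpha\in A_\alpha$ with
$$\|V-V_\alpha\|_2^2\le4(\log\mathcal N+r).$$

Now take $H_0$ in the cell $\alpha$, any $\Delta$ and any eigenbasis. Orthonormality gives
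$$\sum_k\|(V+\Delta-V_\alpha)\psi_k\|^2=\|V+\Delta-V_\alpha\|_2^2 .$$
Discard the indices whose summand exceeds $\kappa^2/4$. There are at most $C(\log\mathcal N+r+\|\Delta\|_2^2)/\kappa^2$ of them.

For a remaining $k$, let $(\alpha,j)$ be the box containing $(H_0,\lambda_k)$. Every $(H',E')$ in this box satisfies
$$\|(H'+V_\alpha-E')\psi_k\|\le\kappa .$$
By Jensen's inequality, $\langle\psi_k,f(H^\alpha+V_\alpha-j\kappa/4)\psi_k\rangle\ge\frac12$. So the box holds at most $2Y_{\alpha j}(V_\alpha)$ remaining indices. The bound on $Z'_\alpha(V_\alpha)$ now proves (b).

Similarly, at most $2Z_\alpha(V_\alpha)$ remaining indices lie in boxes with $V_\alpha\in B_{\alpha j}$. For any other remaining $k$ with $(H_0,\lambda_k)\in\mathcal E$, the conclusion of Theorem 1 applies to $\psi_k$ and the representative pair. By (7) and (10), replacing that pair by $(H_0,\lambda_k)$ costs at most $C\sqrt\delta$. This proves (a). ∎

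We apply the theorem to
$$\mathcal H_R=\Big\{\mathrm{diag}(d_n):\ \frac1N\sum_n|d_n|\le R\Big\}.$$
The deviation of a vector from the Porter–Thomas law is measured by
$$\mathcal W_{H_0,E}(\psi)=\sup_f\sum_np_n\Big[f\Big(\frac{|\psi_n|}{\sqrt{p_n}}\Big)-\mathbb Ef(|\zeta_1|)\Big],$$
where $f$ runs over the 1-Lipschitz functions with $f(0)=0$. When $s(E)>0$ we have $\sum p_n=1$. In that case $\mathcal W$ is the Wasserstein distance between the weighted empirical law of the rescaled amplitudes and the law of $|\zeta_1|$. For an eigenvector, $\mathcal W$ is always evaluated at its eigenvalue.

**Corollary.** *Assume (6). With probability at least $1-e^{-N}$, for every $H_0\in\mathcal H_R$, any orthonormal eigenbasis of $H_0+V$ has at most*
$$\frac{CN}{\kappa^2}\log\Big(2+\frac R\kappa\Big) \tag{13}$$
*members with $(H_0,\lambda_k)$ extended and $\mathcal W>C\delta^{1/6}$.*

*In particular, fix $K,c,\epsilon>0$. With the same probability, for every $H_0\in\mathcal H_{K\sqrt N}$, the number of eigenvectors with $s(\lambda_k)\ge c\sqrt N$ and $\mathcal W>\epsilon$ is bounded in terms of $K,c,\epsilon$ only.*

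*Proof.* Take as cells the intersections of $\mathcal H_R$ with lattice cubes of side $\kappa/4$. Comparison with the volume of an $\ell^1$ ball gives $\mathcal N\le[2e(1+4R/\kappa)]^N$.

The function $\mathcal W$ is 1-Lipschitz by Cauchy–Schwarz. Since $|\partial_b[b^2f(a/b)]|\le3a$ for $a,b>0$, changing the pair changes $\mathcal W$ by at most $(3\|\psi\|+2)\|S-\tilde S\|_2$. So (10) follows from (7). Finally,
$$\mathbb E\mathcal W(\xi)\le\int_0^\infty\mathbb E\Big|\sum_np_n\big(1_{|\zeta_n|>x}-\mathbb P(|\zeta_1|>x)\big)\Big|dx\le C\Big(\sum_np_n^2\Big)^{1/2}\le C\|S(E)\|\le C\sqrt\delta,$$
by (5) and (7). Apply Theorem 2 with $r=N$ and $\Delta=0$. For the last claim take $\Gamma=c\sqrt N$ and $\delta$ fixed and small. ∎

The corollary covers every solution of a self-consistent equation for the potential, as long as it lies in $\mathcal H_R$. It also covers the Hessian of $\frac12\langle x,Vx\rangle+\sum_nU_n(x_n)$ at all points $x$ with $\sum_n|U_n''(x_n)|\le NR$ simultaneously.

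For smaller families there are no exceptions at all. If $\kappa^2$ exceeds a large multiple of $\log\mathcal N+r+\log N$ and $\Delta=0$, then $n_*<1$. For fixed $\delta$ and $\Gamma$ of order $\sqrt N$, this applies to all matrices of norm $O(\sqrt N)$ in any linear space of dimension $o(N)$.

The dependence on $\Delta$ has the correct order at fixed $\delta$. Take $H_0=0$ and let $\Delta$ erase $k$ rows and columns of $V$. Then $\|\Delta\|_2^2$ is of order $kN$, while $\kappa^2=\delta^2N$, and $k$ basis vectors become eigenvectors.

## The Rosenzweig–Porter model

Let $R$ depend on $N$, with $g=N^2/R^2\to\infty$. For a potential independent of $V$, this alone gives the Porter–Thomas law for almost all eigenvectors, as noted after the proof of part (i) below. The uniform law has a different threshold.

**Theorem 3.** *(i) If $g/\log N\to\infty$, there is a sequence $\epsilon_N\to0$ with the following property. With probability tending to one, for every $H_0\in\mathcal H_R$, all but $\epsilon_NN$ members of any orthonormal eigenbasis of $H_0+V$ have $\mathcal W\le\epsilon_N$.*

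*(ii) Let $g\to\infty$ and $g/\log N\to0$, with $N$ even. With probability tending to one, the levels $Rn/N$, $1\le n\le N$, can be placed on the diagonal of $H_0$ in such an order that all but $o(N)$ eigenvectors of $H_0+V$ have $\mathcal W\ge\frac12$.*

*Proof of (i).* Enlarging $R$ if necessary, assume $R\ge\sqrt N$. Put
$$\delta=(\log N/g)^{1/12},\qquad \kappa=\delta^3\sqrt g,\qquad L=R/\delta.$$
Then (6) holds for large $N$, with $\kappa^2=\delta^{-6}\log N$ and $\Gamma L=\delta N$. By (13) and Theorem 2(b), all but $C\delta N$ eigenvectors with $|\lambda_k|\le L$ have $\mathcal W\le C\delta^{1/6}$. With probability tending to one, $\|V\|_2\le2N$. Then $\sum_k|\lambda_k|\le NR+\sqrt N\|V\|_2\le3NR$, so at most $3\delta N$ eigenvalues lie outside $[-L,L]$. ∎

For a single $H_0$ we have $\mathcal N=1$. The same argument with $\delta=g^{-1/12}$ then works whenever $g\to\infty$.

For part (ii) we need the saddle point for equally spaced levels. Let $1\ll g\ll N$. Suppose the spectrum of $H_0$ consists of $k\in\{1,2\}$ arithmetic progressions of step $k/\sqrt g$, whose ends lie within $\sqrt N$ of $0$ and $R$. Put $\ell=R^{1/2}N^{1/4}$ and $I=[\ell,R-\ell]$, so that $\sqrt N\ll\ell\ll R$. Comparing sums with integrals gives
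$$m(w)=\sqrt g\,\Big[\log\frac{R-E}E+i\pi+o(1)\Big]+O\Big(\frac1{\operatorname{Im}w}\Big),$$
uniformly for $E\in I$, $|w-E|\le2\sqrt N$ and $\operatorname{Im}w>0$.

We have $|\omega(E)-E|=|\operatorname{Tr}M|\le\sqrt N$. On the vertical line through $\omega(E)$, the quantity $\|(H_0-w)^{-1}\|_2^2=\operatorname{Im}m(w)/\operatorname{Im}w$ decreases with height. It exceeds 1 at height $3\sqrt g$ and is at most 1 at $\omega(E)$. Hence $s(E)\ge3\sqrt g$, and (4) yields
$$\omega(E)=E+\sqrt g\,\Big[\log\frac{R-E}E+i\pi+o(1)\Big],\qquad E\in I. \tag{14}$$
With probability tending to one, $\|V\|\le3\sqrt N$. By Weyl's inequality, only $o(N)$ eigenvalues of $H_0+V$ then lie outside $I$, for every such $H_0$.

*Proof of (ii).* We give adjacent levels to pairs of sites joined by an unusually large entry of $V$. This splits the Lorentzian into two distant peaks.

Choose $a$ with $a/\sqrt g\to\infty$, $a\le\sqrt g\log g$ and $a^2=o(\log N)$. Then $\mathbb P(|V_{12}-a|\le1)=N^{-o(1)}$. So there is a $\rho\le1$ with $\mathbb P(|V_{12}-a|\le\rho)=\sqrt g/N$. Join the sites $i\neq j$ if $|V_{ij}-a|\le\rho$.

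The expected number of matchings of all sizes in this random graph is at most
$$\sum_k\frac{(N\sqrt g/2)^k}{k!}=e^{N\sqrt g/2}.$$
The expected number of independent sets of size $k=\lceil Ng^{-1/4}\rceil$ is at most $(eN/k)^ke^{-\sqrt g\,k(k-1)/(2N)}$, which tends to zero. So with probability tending to one, a maximal matching misses at most $Ng^{-1/4}$ sites.

For each matching $\mathfrak m$ of the complete graph, fix a completion to a pairing of all sites, with adjacency matrix $P$. Fix also an arrangement $H_0^{\mathfrak m}$ of the levels in which each pair receives two consecutive levels. Put $H_0'=H_0^{\mathfrak m}+aP$. Its eigenvalues are the midpoints of the pairs of levels shifted by $\pm\sqrt{a^2+1/(4g)}$. Thus (14) holds for both matrices.

Let $V^{\mathfrak m}$ be $V$ with the entries on $\mathfrak m$ replaced by those of an independent copy $V'$. It has the law of $V$ and is independent of the event that $\mathfrak m$ lies in the graph. Apply Theorem 2 to $V^{\mathfrak m}$ with
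$$\mathcal E=\{H_0'\}\times I,\quad \mathcal N=1,\quad \Gamma=\sqrt g,\quad \delta=\frac1{\log g},\quad r=N\sqrt g,\quad F_E(\psi)=\sum_n\sqrt{p_n}\,|\psi_n|.$$
Here $p_n$ is the profile of $H_0^{\mathfrak m}$, and (10) follows from (7). With probability at least $1-e^{-N\sqrt g/2}$, the conclusion holds for all matchings contained in the graph.

Select a maximal matching $\mathfrak m$ as a function of $V$. Then
$$H_0^{\mathfrak m}+V=H_0'+V^{\mathfrak m}+\Delta,\qquad \|\Delta\|_2^2\le a^2Ng^{-1/4}+2\sum_{e\in\mathfrak m}(1+|V'_e|)^2 .$$
The last sum has mean $O(N)$. Hence $n_*=o(N)$ with probability tending to one, and (11) holds for all but $o(N)$ eigenvectors.

It remains to bound the Gaussian mean in (11). Let $S$ and $\omega$ refer to $H_0^{\mathfrak m}$, and $S'$ to $H_0'$. Let $\Pi$ project onto the pairs of sites whose midpoint level lies within $a/2$ of $\operatorname{Re}\omega(E)$. It commutes with both matrices and has rank $O(a\sqrt g)$. By (14),
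$$\|(1-\Pi)S\|_2^2+\|\Pi S'\|_2^2\le C\sqrt g/a\to0 .$$
Cauchy–Schwarz gives $\mathbb EF_E(S'\zeta)\le\|\Pi S'\|_2+\|(1-\Pi)S\|_2=o(1)$. So all but $o(N)$ eigenvectors have $F_{\lambda_k}(\psi_k)=o(1)$. Taking $f(x)=-x$ in the definition of $\mathcal W$ gives $\mathcal W\ge\mathbb E|\zeta_1|-o(1)>\frac12$. ∎

We finally consider the moments $\sum_n|\psi_n|^{2q}$ with $q>1$, which define the fractal dimensions. A peak of small total weight can dominate them, so Theorem 2 must be supplemented by a bound on the largest component.

Given $\Gamma$, put $\nu=\Gamma^2/\log^4N$ and $b=\Gamma/\log^3N$. Call a set $J$ of sites *dense* for $H_0$ if it splits into groups of at least $\nu$ sites, with the levels of each group lying in an interval of length $b$. Let $c_q=\mathbb E|\zeta_1|^{2q}$, which equals $q!$ for the GUE and integer $q$.

**Theorem 4.** *Fix $q>1$ and $\tau>0$, and let $\Gamma\ge N^\tau$ and $R\le N^{1/\tau}$. There is a $c=c(q,\tau)>0$ such that, with probability tending to one, the following holds for every $H_0\in\mathcal H_R$, every dense $J$, and every orthonormal eigenbasis of $H_0+V$. First,*
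$$\frac1N\sum_k\max_{n\in J}|\psi_k(n)|\le C_\tau\frac{\log^{5/2}N}{\Gamma}. \tag{15}$$
*Second, all but $N^{1-c}$ of the indices $k$ with $s(\lambda_k)\ge\Gamma$ satisfy*
$$\Big|\sum_{n\in J}|\psi_k(n)|^{2q}-c_q\sum_{n\in J}p_n(\lambda_k)^q\Big|\le N^{-c}\,\Gamma^{2-2q}. \tag{16}$$

*Proof.* Let $\Omega$ be the event that $\|V\|_2\le2N$ and that every principal submatrix satisfies $\|V_{BB}\|\le C\sqrt{|B|\log N}$. By Gaussian concentration and a union bound, $\mathbb P(\Omega)\to1$.

We first prove two estimates for a fixed diagonal $H_0$ and fixed groups $B$, each of size at least $\nu$ and with levels in an interval of length $2b$. Let $(\mu_k,\phi_k)$ be the ordered eigenpairs of $H=H_0+V$, and put $x_k=\max_{n\in J}|\phi_k(n)|$.

*Rotations within groups.* Write $H_{BB}=O_B\Lambda_BO_B^*$, with $\Lambda_B$ diagonal and ordered. Choose $O_B$ uniformly among the admissible matrices in $SO(|B|)$ or $SU(|B|)$. Let $O$ be the direct sum of the $O_B$ and the identity outside $J$, and put $\hat H=O^*HO$.

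The off-diagonal blocks of $H$ are independent of its diagonal blocks, and their law is invariant under these rotations. Given $\hat H$, the $O_B$ are therefore independent. Their densities with respect to Haar measure are proportional to
$$\exp\Big[\frac\beta2\operatorname{Tr}(D_B-d_B)\,O_B(\Lambda_B-d_B)O_B^*\Big],$$
where $D_B=(H_0)_{BB}$ and $d_B$ is one of its entries.

The event $\Omega$ implies that $\|\Lambda_B-d_B\|\le2b+C\sqrt{|B|\log N}$ for all $B$, and this is a condition on $\hat H$ alone. Under it, the Hessian of the exponent in the Hilbert–Schmidt metric is bounded by
$$4\|D_B-d_B\|\,\|\Lambda_B-d_B\|=o(|B|).$$
The Ricci curvature of either group is at least $(|B|-2)/4$ [14, Appendix F]. The Bakry–Émery criterion [14, §4.4.2] thus applies to the product measure with curvature bound $\nu/8$. It gives
$$\mathbb P\big(f-\mathbb E[f\mid\hat H]>y\ \big|\ \hat H\big)\le e^{-\nu y^2/16}$$
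for every function $f(O)$ that is 1-Lipschitz in $\|\cdot\|_2$.

Write $\phi_k=O\hat\phi_k$, where the $\hat\phi_k$ are orthonormal eigenvectors of $\hat H$. For $n\in J$, the function $\phi_k(n)$ of $O$ is 1-Lipschitz. It has conditional mean zero, because the law of $O_B$ is invariant under changing the signs of any two columns. Hence $\mathbb E[x_k^2\mid\hat H]\le C\log N/\nu$. By orthonormality, $(\sum_kx_k^2)^{1/2}$ is also 1-Lipschitz. Therefore
$$\mathbb P\Big(\Omega\cap\Big\{\sum_kx_k^2>C\,\frac{N\log N+r}{\nu}\Big\}\Big)\le e^{-r}. \tag{17}$$

*Close eigenvalues.* Write $k\sim l$ if $|\mu_k-\mu_l|\le N^{-6}$, and let $\mathfrak p$ count such pairs with $k<l$. The map $H\mapsto H+N^{-3}\sum_kk\,\phi_k\phi_k^*$ is injective on matrices with simple spectrum. By the Weyl integration formula, its Jacobian is
$$\prod_{k<l}\Big(1+\frac{(l-k)N^{-3}}{\mu_l-\mu_k}\Big)^\beta\ge N^{3\mathfrak p}.$$
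It moves $H$ by at most $N^{-3/2}$ in $\|\cdot\|_2$, so on $\Omega$ it changes the Gaussian density by a factor of at most 2. Hence $\mathbb E[N^{3\mathfrak p}1_\Omega]\le2$, and
$$\mathbb P\big(\Omega\cap\{\mathfrak p>r/\log N\}\big)\le2e^{-r}. \tag{18}$$

*Uniformity.* Consider all diagonal matrices with entries in $N^{-8}\mathbb Z\cap[-NR-1,NR+1]$, together with all systems of groups. There are at most $e^{C_\tau N\log N}$ choices. Take $r$ to be a sufficiently large multiple of $N\log N$ in (17) and (18). With probability tending to one, all admissible choices then satisfy
$$\sum_kx_k^2\le C_\tau N\log N/\nu,\qquad \mathfrak p\le C_\tau N.$$

Given any $H_0\in\mathcal H_R$ and a dense $J$, round $H_0$ to a matrix $\bar H_0$ of this net. Let $\mu_k,\phi_k,x_k$ refer to $\bar H_0+V$, and order the $\lambda_k$ increasingly. Weyl's inequality gives $\|(\bar H_0+V-\mu_k)\psi_k\|\le2N^{-8}$. So $\psi_k$ lies within $2N^{-2}$ of the span of $\{\phi_l:l\sim k\}$, and
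$$\max_{n\in J}|\psi_k(n)|\le\Big(\sum_{l\sim k}x_l^2\Big)^{1/2}+2N^{-2}.$$

Let $n_k$ be the number of $l\sim k$, so that $\sum_kn_k=N+2\mathfrak p$. The neighbours of $l$ on one side are all neighbours of each other, which gives $\sum_{k\sim l}1/n_k\le2$. By Cauchy–Schwarz,
$$\sum_k\Big(\sum_{l\sim k}x_l^2\Big)^{1/2}\le\Big(\sum_kn_k\Big)^{1/2}\Big(2\sum_lx_l^2\Big)^{1/2}\le C_\tau N\sqrt{\log N/\nu}.$$
This proves (15).

*Moments.* Put $\theta=\tau/(24q)$ and $T=N^\theta/\Gamma$. By (15), all but $N^{1-\theta/2}$ eigenvectors are bounded by $T$ on $J$. The function
$$F_J(\psi)=\frac1{qT^{q-1}}\Big(\sum_{n\in J}\min(|\psi_n|,T)^{2q}\Big)^{1/2}$$
is 1-Lipschitz. Apply Theorem 2 to $\mathcal H_R$ and each of the $2^N$ functions $F_J$, with $\delta=\Gamma^{-1/2}$ and $r=N$. The total failure probability is at most $(2/e)^N$, and $n_*\le C_\tau N\log N/\Gamma$.

If $s(E)\ge\Gamma$, then $p_n\le\Gamma^{-2}$. Consequently $\operatorname{Var}F_J(\xi)\le\Gamma^{-2}$. Also, truncation at $T$ changes $\mathbb E|\xi_n|^{2q}=c_qp_n^q$ by a relative amount smaller than any power of $N$. For the non-exceptional $k$ we obtain
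$$\Big(\sum_{n\in J}|\psi_k(n)|^{2q}\Big)^{1/2}=\Big(c_q\sum_{n\in J}p_n^q\Big)^{1/2}+O_q\big(T^{q-1}\Gamma^{-1/12}\big).$$
The error is $O_q(N^{-\tau/24}\Gamma^{1-q})$, and $\sum_np_n^q\le\Gamma^{2-2q}$. Squaring gives (16). ∎

For example, take the GUE, an integer $q\ge2$, and the levels $Rn/N$ with $R=N^{\gamma/2}$, $1<\gamma<2$. With $\Gamma=\sqrt g$, the set of all sites is dense. Evaluate $\sum_np_n^q$ by means of (14). With probability tending to one, for all $N!$ arrangements of the levels at once, all but $o(N)$ eigenvectors satisfy
$$\sum_n|\psi_k(n)|^{2q}=(1+o(1))\,\frac{q\,(2q-3)!!}{(2s^2)^{q-1}},\qquad s^2=\pi^2N^{2-\gamma}.$$
No rearrangement can therefore change the typical fractal dimensions $D_q=2-\gamma$, or even the prefactor. At the centre of a Gaussian level distribution of standard deviation $N^{\gamma/2}$ one has $2s^2\approx\pi N^{2-\gamma}$ instead, and the same expression becomes the formula of [1].

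## Conclusions

For GOE and GUE perturbations, the Porter–Thomas law with Lorentzian profile does not require $H_0$ to be independent of $V$. Where the spreading width is large, the law holds for all sufficiently narrow approximate eigenvectors of a fixed $H_0+V$. As a result, the number of eigenvectors that a $V$-dependent choice can spoil is controlled by the entropy of that choice. For on-site potentials, the number of bulk exceptions is bounded when $g$ is of order $N$, and the exceptional fraction vanishes when $g\gg\log N$. When $1\ll g\ll\log N$, a rearrangement of equally spaced levels can spoil almost all eigenvectors.

We do not claim that the exponent $1/6$ is optimal. We have not treated the window $g\asymp\log N$, the moments on sites with sparse levels, or general Wigner perturbations. For fixed $H_0$, the results of [4,7,8] give finer information on single components and extremes than ours.
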